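\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\title{On Global Regulation of Robot Manipulators by Scalar-Gain PID:\\
A Short Proof of the Zhao--Zhu--Guo Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Zhu and Guo recently showed that, under standard structural assumptions, PID control with scalar gains can globally regulate every manipulator with one degree of freedom, whereas in each higher dimension there is a manipulator for which all scalar gains fail. This paper gives short, self-contained proofs of both theorems. In one degree of freedom, we measure the position from the point at which the current integral torque would hold the manipulator. The Lyapunov function is then a sum of three nonnegative terms, and its decay follows by completing squares. The argument covers a larger gain set and gives an explicit exponential rate. In higher dimensions, we use a manipulator whose inertia varies only in the angular direction. For every gain triple, regulation fails either on a circle or on an invariant line where the dynamics are exactly linear.
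\end{abstract}

\section{Introduction}

Proportional-integral-derivative (PID) feedback is the usual choice in industrial control, since it needs no model of the plant and removes the offset caused by a constant load \citep{astrom}. For a nonlinear plant, it is natural to ask whether this linear law works from every initial state.

For second-order systems whose acceleration has suitably bounded partial derivatives, much is known. Explicit gain conditions were given by \citet{zg} and improved by \citet{yao}, among others, and \citet{zzgb} determined the exact gain region for scalar plants. Manipulators with variable inertia lie outside these classes, because their Coriolis and centrifugal forces are quadratic in the velocity.

In robot control, the energy method of \citet{takegaki} gives global regulation by PD feedback with gravity compensation. When an integrator replaces the compensation, semiglobal results are available \citep{alvarez}, as are global results for nonlinear integral actions \citep{kelly}. The global question for the linear law with scalar gains was answered by \citet{zzg}: the standard structural assumptions suffice for one degree of freedom (DOF), but not for two or more.

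Their proofs are the only ones we know. The positive part uses a $3\times3$ Lyapunov matrix, whose positivity is checked by principal minors. The derivative is a two-parameter family of matrices, which is handled by estimating each entry of a Schur complement. The negative part uses a circular orbit when the integral and derivative gains have the same sign. For the other gains with integral action, it linearizes the closed loop and deduces from an unstable eigenvalue that the nonlinear equilibrium is not attractive. A further lemma then shows that convergence of the position and velocity would force convergence of the integrator.

This paper reproves both theorems with one change in each proof.
\begin{itemize}
\item In one DOF, we replace the integral state by the rest position $r$ that it determines. If $x$ is the displacement from the setpoint and $z=x-r$, the integrator contributes exactly $k_i(z^2-r^2)$ to the derivative of a natural potential. The Lyapunov function is positive by inspection, and no matrix is needed.
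\item In two or more DOF, we add inertia only in the angular direction. The circular orbits persist, and the closed loop becomes linear on a coordinate axis. The linearization, the non-attractivity argument and the lemma on the integrator are all replaced by one exponential solution.
\end{itemize}

Several ingredients are borrowed. From \citet{zzg} we take the weighted velocity $\sqrt{m}\,\dot q$, the constant $\lambda$ below (their $p_{23}/p_{33}$), the circular-orbit argument with an oscillating inertia, and the use of a constant load to exclude $k_i=0$. Working relative to the equilibrium of a frozen integrator is a standard device in low-gain integral control \citep{desoer,simpson}. The shifted potential is in the spirit of \citet{takegaki}, and the kinetic energy of a composite velocity is familiar from \citet{slotine}. The proofs below do not invoke any result of these papers.

\subsection*{Notation}
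We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated operator norm, and $I$ for the identity. Symmetric matrices are ordered as quadratic forms. The Jacobian of a map $h$ is $Dh$, and $\partial_j=\partial/\partial q_j$.

\section{Problem Formulation}

The plant is the $n$-DOF manipulator
\begin{equation}\label{EL}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\qquad q,\tau\in\rr^n,
\end{equation}
with symmetric inertia matrix $M$, Coriolis matrix $C$, gravity term $g$ and input $\tau$. The hypotheses are those of \citet{zzg}.

\begin{assumption}\label{ass}
For some positive constants $m_0,m_1,L_c,L_g$ and all $q,v,w\in\rr^n$,
\begin{align*}
&(p1)\quad m_0I\le M(q)\le m_1I,\\
&(p2)\quad \dot M(q)-2C(q,\dot q)\ \text{is skew-symmetric},\\
&(p3)\quad \|C(q,v)\|\le L_c|v|,\\
&(p4)\quad C(q,v)w=C(q,w)v,\\
&(p5)\quad g=\nabla U\ \text{with}\ U\in C^2(\rr^n;\rr)\ \text{and}\ \|\nabla^2U(q)\|\le L_g .
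\end{align*}
\end{assumption}

For a constant setpoint $q_d\in\rr^n$ and scalar gains $(k_p,k_i,k_d)\in\rr^3$, the controller is
\begin{equation}\label{pid}
\tau=k_i\xi+k_pe+k_d\dot e,\qquad \dot\xi=e,\qquad e=q_d-q .
\end{equation}

\begin{definition}
A gain triple is \emph{admissible} for \eqref{EL} if, for all $q_d$ and all $(q(0),\dot q(0),\xi(0))$, the solution of \eqref{EL}--\eqref{pid} exists on $[0,\infty)$ and $|e(t)|+|\dot e(t)|\to0$ as $t\to\infty$.
\end{definition}

\section{The Main Results}

\subsection{Admissible gains for one-DOF manipulators}

Let $\mathcal K$ be the set of triples $(k_p,k_i,k_d)$ with
\begin{equation}\label{gain}
k_i>0,\qquad k_d>0,\qquad
k_p-L_g\ge\max\Bigl\{\frac{k_d^2}{2m_0},\ 4m_1\frac{k_i}{k_d}\Bigr\}.
\end{equation}

\begin{theorem}\label{thm1}
Let $n=1$, let Assumption~\ref{ass} hold, and let $(k_p,k_i,k_d)\in\mathcal K$. For every setpoint and initial condition, the solution of \eqref{EL}--\eqref{pid} exists on $[0,\infty)$, and $Z=(\xi-g(q_d)/k_i,\ e,\ \dot e)$ satisfies
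\[
|Z(t)|\le c\,|Z(0)|\exp\Bigl(-\frac{k_i\,t}{8(k_p+L_g)}\Bigr),\qquad t\ge0,
\]
where $c$ depends only on the gains and on $m_0,m_1,L_g$. In particular, $|e|+|\dot e|\to0$ exponentially.
\end{theorem}

\noindent\textbf{Remark 1 }
Theorem~1 of \citet{zzg} assumes $k_i,k_d>0$ and
\[
k_p-L_g>\max\Bigl\{\frac{k_d^2}{2m_0},\ 4m_1\frac{k_i}{k_d}+\frac{L_g^2}{m_0}\frac{k_d}{k_i}\Bigr\}.
\]
This implies \eqref{gain}, so their theorem is contained in Theorem~\ref{thm1}. Their condition forces $k_p>L_g(1+4\sqrt{m_1/m_0})$. Condition \eqref{gain} allows any $k_p>L_g$, by choosing first $k_d$ and then $k_i$ small enough.

\subsection{A multi-DOF manipulator without admissible scalar gains}

The next statement is Theorem~2 of \citet{zzg}.

\begin{theorem}\label{thm2}
For each $n\ge2$ there is a smooth manipulator \eqref{EL} that satisfies Assumption~\ref{ass} and has the following property. For every $(k_p,k_i,k_d)\in\rr^3$, the closed loop \eqref{EL}--\eqref{pid} with $q_d=0$ has a solution on $[0,\infty)$ with
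\[
\limsup_{t\to\infty}\bigl(|e(t)|+|\dot e(t)|\bigr)>0 .
\]
\end{theorem}

\section{Proof of the Main Results}

\subsection{Proof of Theorem 1}

\noindent\emph{Step 1: The rest position as a coordinate.}

Write $m=M(q)$ and put
\[
x=q-q_d,\quad \mu=\sqrt m,\quad F(x)=k_px+g(q_d+x),\quad a=k_p-L_g,\quad A=k_p+L_g .
\]
By $(p2)$ we have $C=\dot m/2=\mu\dot\mu$, so the closed loop is
\[
\mu\ddt(\mu\dot x)=k_i\xi-F(x)-k_d\dot x,\qquad \dot\xi=-x .
\]
Since $|m'|\le 2L_c$ by $(p2)$ and $(p3)$, this is a locally Lipschitz system in $(\xi,x,\mu\dot x)$. We work on the maximal interval of existence of a solution.

By $(p5)$ and \eqref{gain}, $0<a\le F'\le A$, so $F$ is a $C^1$ diffeomorphism of $\rr$. Define
\[
r=F^{-1}(k_i\xi),\qquad z=x-r,\qquad u=F(x)-F(r).
\]
Thus $r$ is the position at which the manipulator would rest if $\xi$ were frozen, and
\begin{equation}\label{loop}
\mu\ddt(\mu\dot x)=-u-k_d\dot x,\qquad F'(r)\dot r=-k_ix,\qquad zu\ge az^2 .
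\end{equation}

\medskip
\noindent\emph{Step 2: The Lyapunov function.}

Consider the potential
\[
W=\int_r^x\bigl(F(y)-F(r)\bigr)\,\dd y+\int_0^r yF'(y)\,\dd y .
\]
The bounds on $F'$ give
\begin{equation}\label{Wb}
\frac a2(z^2+r^2)\le W\le\frac A2(z^2+r^2).
\end{equation}
By \eqref{loop} and $x=z+r$,
\begin{equation}\label{Wd}
\dot W=u\dot x-(z-r)F'(r)\dot r=u\dot x+k_i(z^2-r^2).
\end{equation}
With the constant $\lambda=k_d/(2\sqrt{m_1})$, set
\[
b=\lambda\mu,\qquad \nu=\lambda/\mu,\qquad s=\dot x+\nu z,\qquad V=\tfrac12(\mu s)^2+W .
\]
Since $\mu s=\mu\dot x+\lambda z$, \eqref{loop} gives $\mu\ddt(\mu s)=-u-(k_d-b)\dot x-b\dot r$. Multiplying by $s$ and adding \eqref{Wd}, we obtain
\begin{equation}\label{Vd}
\dot V=-\nu zu-(k_d-b)s\dot x-bs\dot r+k_i(z^2-r^2).
\end{equation}

\medskip
\noindent\emph{Step 3: Exponential decay.}

From $m_0\le\mu^2\le m_1$ and \eqref{gain},
\begin{equation}\label{par}
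b\le\frac{k_d}2,\qquad
a\nu\ge\frac{ak_d}{2m_1}\ge2k_i,\qquad
(k_d-b)\nu=\frac{(k_d-b)b}{m}\le\frac{k_d^2}{4m_0}\le\frac a2 .
\end{equation}
Since $-2s\dot x\le(s-\dot x)^2-s^2=\nu^2z^2-s^2$, the first two terms of \eqref{Vd} satisfy
\[
-\nu zu-(k_d-b)s\dot x
\le-a\nu z^2+\frac{a\nu}4z^2-\frac{k_d}4s^2
\le-\frac{3k_i}2z^2-\frac{k_d}4s^2 .
\]
For the third term, \eqref{loop} gives $|\dot r|\le k_i|x|/a$, and multiplying the two lower bounds for $a$ in \eqref{gain} gives $a^2\ge2k_ik_d$. Hence
\[
-bs\dot r\le\frac{k_d}2|s\dot r|
\le\frac{k_d}8s^2+\frac{k_d}2\dot r^2
\le\frac{k_d}8s^2+\frac{k_i}4x^2 .
\]
Insert these two estimates in \eqref{Vd} and use $x^2=(z+r)^2\le\frac32z^2+3r^2$. The result is
\begin{equation}\label{decay}
\dot V\le-\frac{k_d}8s^2-\frac{k_i}8z^2-\frac{k_i}4r^2\le-\frac{k_i}{4A}V,
\end{equation}
where the last inequality follows from \eqref{Wb} and $m_1k_i\le Ak_d$.

To return to $Z$, note that
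\[
k_i\xi-g(q_d)=F(r)-F(0),\qquad e=-z-r,\qquad \dot e=\nu z-s,
\]
with $a|r|\le|F(r)-F(0)|\le A|r|$ and $0<\nu\le\lambda/\sqrt{m_0}$. Therefore $|Z|^2$, like $V$, lies between two positive multiples of $r^2+z^2+s^2$, with constants depending only on the gains and on $m_0,m_1,L_g$. By \eqref{decay} the solution is bounded, so it exists on $[0,\infty)$. Integrating \eqref{decay} gives the stated estimate.
\hfill$\square$

\subsection{Proof of Theorem 2}

It suffices to treat $n=2$. For larger $n$, use $\operatorname{diag}(M,I_{n-2})$, $\operatorname{diag}(C,0)$ and the same $U$. Assumption~\ref{ass} is preserved, and each planar closed-loop solution, extended by zeros, is still a solution.

\medskip
\noindent\emph{Step 1: A manipulator with variable angular inertia.}

Let $J$ be the rotation $Jq=(-q_2,q_1)^\top$. Write $\rho=|q|$ and $\sigma(\rho)=\sin\rho/\rho$, with $\sigma(0)=1$. Define
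\[
h(q)=\sigma(\rho)Jq,\qquad M(q)=I+h(q)h(q)^\top,\qquad U(q)=q_1,
\]
and let $C$ be given by the usual Christoffel formula \citep{murray},
\[
C_{kj}(q,v)=\frac12\sum_l\bigl(\partial_lM_{kj}+\partial_jM_{kl}-\partial_kM_{lj}\bigr)v_l .
\]
The map $h$ is smooth, because $\sigma$ is a power series in $\rho^2$. Since $\rho\sigma'=\cos\rho-\sigma$, we have
\[
|h|=|\sin\rho|\le1,\qquad \|Dh\|\le|\sigma|+|\rho\sigma'|\le3 .
\]
Thus $I\le M\le2I$ and the first derivatives of $M$ are bounded, which gives $(p1)$ and $(p3)$. The entry $(\dot M-2C)_{kj}=\sum_l(\partial_kM_{lj}-\partial_jM_{kl})\dot q_l$ is antisymmetric in $k,j$, which gives $(p2)$. The bracket defining $C$ is symmetric in $l,j$, which gives $(p4)$. Finally, $g=(1,0)^\top$ is constant, so $(p5)$ holds.

Put $\ell=h(q)^\top\dot q$, so that the kinetic energy is $T=\frac12|\dot q|^2+\frac12\ell^2$. By the definition of $C$,
\[
M\ddot q+C\dot q=\ddt\nabla_{\dot q}T-\nabla_qT=\ddt(\dot q+\ell h)-\ell\,Dh^\top\dot q .
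\]
Moreover, $Dh-Dh^\top=(\partial_1h_2-\partial_2h_1)J=(2\sigma+\rho\sigma')J=(\sigma+\cos\rho)J$. The closed loop with $q_d=0$ is therefore
\begin{equation}\label{planar}
\ddot q+\dot\ell\,h+(\sigma+\cos\rho)\,\ell J\dot q+g=k_i\xi-k_pq-k_d\dot q,\qquad \dot\xi=-q .
\end{equation}

\medskip
\noindent\emph{Step 2: A nonconvergent solution for each gain triple.}

\medskip
\noindent\textbf{Case 1: $k_ik_d>0$.}
Let $\omega=\sqrt{k_i/k_d}$. For a constant $\rho>0$, take
\[
q(t)=\rho(\cos\omega t,\sin\omega t)^\top,\qquad \xi(t)=\frac{g+k_d\dot q(t)}{k_i}.
\]
Then $\ddot q=-\omega^2q$, so $\dot\xi=-q$. Also $J\dot q=-\omega q$, and $\ell=\omega\rho\sin\rho$ is constant. Hence \eqref{planar} holds exactly when
\[
\omega^2\Bigl(1+\sin^2\rho+\frac\rho2\sin2\rho\Bigr)=k_p .
\]
The left side is continuous on $(0,\infty)$ and unbounded in both directions, so this equation has a root $\rho>0$. The resulting solution is periodic, with $|e(t)|\equiv\rho$.

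\medskip
\noindent\textbf{Case 2: $k_ik_d\le0$.}
Take $q=(x,0)^\top$ and $\xi=(y,0)^\top$. Then $\ell\equiv0$, and \eqref{planar} is equivalent to the linear system
\begin{equation}\label{line}
\ddot x+k_d\dot x+k_px+1=k_iy,\qquad \dot y=-x,
\end{equation}
whose solutions exist for all time. If $k_i=0$, no solution has $x,\dot x\to0$, since this would give $\ddot x\to-1$ and hence $\dot x\to-\infty$.

Suppose $k_i\ne0$. A monic real polynomial with all roots in the open left half-plane has positive coefficients, as its real linear and quadratic factors do. Since $k_i$ and $k_d$ are not both positive, $\zeta^3+k_d\zeta^2+k_p\zeta+k_i$ has a root $\zeta$ with $\operatorname{Re}\zeta\ge0$, and $\zeta\neq0$ because $k_i\ne0$. Then
\[
x(t)=\operatorname{Re}\exp(\zeta t),\qquad y(t)=\frac1{k_i}-\operatorname{Re}\frac{\exp(\zeta t)}{\zeta}
\]
solves \eqref{line}, and $\limsup_{t\to\infty}|e(t)|\ge1$. This proves the theorem.
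\hfill$\square$

\medskip
\noindent\textbf{Remark 2 }
The solutions above are complete by construction, so the proof needs no global existence argument. All other closed-loop solutions are complete as well, for the same reason as in \citet{zzg}. Indeed, $\dot T=\dot q^\top(\tau-g)$ by $(p2)$, so $\mathcal E=1+T+|e|^2+|\xi|^2$ satisfies $\dot{\mathcal E}\le\kappa\mathcal E$ for a constant $\kappa$ depending on the gains.

\section{Conclusion}

We have given short proofs of both theorems of Zhao, Zhu and Guo on scalar-gain PID control of manipulators satisfying Assumption~\ref{ass}. In one DOF, using the rest position as a coordinate reduces global exponential regulation under \eqref{gain} to the identity \eqref{Vd} and two elementary estimates. In every higher dimension, a manipulator with variable angular inertia defeats each gain triple by a motion along a circle or a line. We do not claim that \eqref{gain} is necessary, and matrix-valued gains are not treated here.

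\end{document}
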